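# Polyak–Łojasiewicz Functions Are Bi-Lipschitz Quadratics, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A PLNet composes a bi-Lipschitz map with a quadratic potential, and therefore satisfies the Polyak–Łojasiewicz (PL) condition. This paper proves a quantitative converse. Every smooth PL function on $\mathbb R^n$ with a Lipschitz gradient and a unique minimizer equals $f^\star+\frac12|G(x)|^2$ for a bi-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$. The distortion of $G$ is bounded in terms of the condition number $\kappa$ alone. No variables are added, and the bound does not depend on $n$. The dependence on $\kappa$ cannot be polynomial: in every dimension $n\ge4$, some functions require distortion $\exp(c\sqrt\kappa)$, even for approximation within a factor of two. The main tool is an engulfing theorem with dimension-free Lipschitz constants, in which covering numbers and random perturbations replace triangulations. As an application, every globally exponentially stable Lipschitz system in dimension $n\neq5$ has a Lyapunov function of PLNet form with dimension-free distortion.

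## 1 Introduction

When a property is built into a model, one wants to know what else has been imposed along with it. Input convex networks (Amos et al., 2017) are easy to minimize, but they exclude every loss with a non-convex sublevel set. Wang, Dvijotham and Manchester (2024) proposed the PLNet,

$$f(x)=\tfrac12|G(x)|^2+f^\star,\qquad G:\mathbb R^n\to\mathbb R^n\ \text{bi-Lipschitz},\tag{1}$$

as a more flexible model for surrogate losses and Lyapunov functions. They showed that (1) has a unique minimizer and satisfies the PL condition, which underlies the linear convergence of gradient methods (Karimi et al., 2016). They used the distortion of $G$ to regulate the capacity of the model.

Does the form (1) capture all well-conditioned PL functions with a unique minimizer, and how much distortion does it need? For a quadratic of condition number $\kappa$, the answer is $\sqrt\kappa$ in every dimension. For a general smooth PL function, Boumal, Criscitiello and Rebjock (2026) obtained (1) with a diffeomorphism $G$ and left its quantitative control open.

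There are two difficulties. Coordinates transported by the gradient flow can accumulate unbounded distortion across scales. Moreover, even a single level set must be identified with a round sphere. Compactness does this with a constant that depends on $n$. The classical proofs of the Poincaré conjecture in high dimension proceed cell by cell, and the number of cells grows with $n$.

### 1.1 Contributions

- We prove that (1) holds exactly, in the original variables, with a distortion bound that depends only on $\kappa$ (Theorem 3.1).
- We prove a dimension-free engulfing theorem for the level sets, and deduce that they are uniformly bi-Lipschitz spheres (Propositions 3.5–3.7).
- We show that distortion $\exp(c\sqrt\kappa)$ can be necessary in every dimension $n\ge4$ (Theorem 4.1).
- We obtain a converse Lyapunov theorem for the form (1) (Corollary 5.1).

### 1.2 Related work

**Normal forms for PL functions.** The closest result is Theorem 1.1 of Boumal et al. (2026), described above. That paper also treats non-isolated minimizers, and Sontag (2026) extends it to weaker gradient inequalities. Control of the change of variables is posed as a question in Section 8 of the former and discussed in Section 5.2 of the latter. Theorem 3.1 answers it for unique minimizers, with bi-Lipschitz maps in place of diffeomorphisms. Theorem 4.1 applies to both kinds of map. Theorem 3.1 also shows that these functions are hidden convex in the sense of Fatkhullin et al. (2025), with a dimension-free modulus.

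**Lyapunov functions in new coordinates.** Grüne et al. (1999) transform Lyapunov functions into functions of the norm by homeomorphisms. Kvalheim and Sontag (2025) update that result to all $n\ne5$. Related neural models appear in Zhong et al. (2026) and Jongeneel (2026). Corollary 5.1 adds global, dimension-free bi-Lipschitz bounds in the exponentially stable case.

**Tools from topology.** Our proof follows the plan of Stallings (1960): engulf two complementary skeleta and conclude that the manifold is a union of two balls. Induction on the singular set of a homotopy is also classical (Penrose et al., 1961). The passage from two balls to a sphere is a version of the arguments of Mazur (1959) and Brown (1960); see Luukkainen and Väisälä (1977) for the Lipschitz category. Different levels are joined by the trick of Alexander (1923). What is new is a way to carry out this plan with a number of steps, and a cost per step, independent of $n$. The lower bound combines the solenoid map (Smale, 1967) with the exponential filling estimate familiar from Baumslag–Solitar groups (Gersten, 1992).

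## 2 Preliminaries

All distances are Euclidean, including those on subsets of $\mathbb R^n$. The norm is written $|\cdot|$.

**Definition 2.1.** A map $G$ is **$(\mu,\nu)$-Lipschitz**, with $0<\mu\le\nu$, if $\mu|x-y|\le|G(x)-G(y)|\le\nu|x-y|$ for all $x,y$. It then has **distortion** at most $\tau=\nu/\mu$. It is **$K$-bi-Lipschitz** if it is $(1/K,K)$-Lipschitz.

**Definition 2.2.** The class $\mathrm{PL}(n,\kappa)$ consists of the functions $f:\mathbb R^n\to\mathbb R$ that have an $L$-Lipschitz gradient and a unique minimizer $x^\star$, and satisfy

$$\tfrac12|\nabla f(x)|^2\ge m\,(f(x)-f^\star)\quad\text{for all }x,$$

where $f^\star=f(x^\star)$, $m>0$ and $L/m\le\kappa$. If $n=5$, we also require $f$ to be $C^2$ near $x^\star$.

The last requirement only serves to exclude possible exotic four-spheres as level sets.

**Normalization.** Replacing $f$ by $(f(x^\star+\cdot)-f^\star)/m$, we may assume $x^\star=0$, $f^\star=0$ and $m=1$. We then write

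$$u=\sqrt{2f},\qquad M_s=\{u=s\},\qquad M=M_1 .$$

The normalized class is invariant under $f\mapsto s^{-2}f(s\,\cdot)$, so statements about $M$ apply to every $M_s$ after scaling.

**Controlled constants.** A positive constant is *controlled* if it can be chosen to depend only on $\kappa$ and on the parameters named in the statement at hand. It never depends on $n$ or $f$. The letters $C,c$ and the notation $O(\cdot)$ refer to such constants. A *controlled homeomorphism* is a $C$-bi-Lipschitz bijection.

## 3 Bi-Lipschitz representation of PL functions

**Theorem 3.1.** *For every $\kappa\ge1$ there is a finite $\tau(\kappa)$ with the following property. For every $n\ge1$ and every $f\in\mathrm{PL}(n,\kappa)$, there is a bi-Lipschitz bijection $G:\mathbb R^n\to\mathbb R^n$ of distortion at most $\tau(\kappa)$ such that*

$$f(x)=f^\star+\tfrac12|G(x)|^2\quad\text{for all }x\in\mathbb R^n .$$

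*Remark 3.2.* The theorem concerns the functional form (1) and the true distortion of $G$. It does not assert that $G$ is smooth, or that $G$ is a finite composition of the monotone layers of Wang et al. (2024).

This section gives the main steps. Full proofs are in Appendix B.

### 3.1 Engulfing thin sets

Let $N(Z,r)$ be the least number of closed balls of radius $r$ that cover $Z$. Let $\rho=\rho(\kappa)$ be the radius of the coordinate charts fixed in Appendix A.

**Definition 3.3.** Let $A\ge1$ and $d\in\mathbb R$. A set $Z\subset\mathbb R^n$ is **$(A,d,r_0)$-thin** if $N(Z,r)\le A^nr^{-d}$ for all $r\in[r_0,1]$.

**Definition 3.4.** A set $Z\subset M$ is **$K$-compressible** if some $K$-bi-Lipschitz bijection $g:M\to M$ satisfies $\operatorname{diam}g(Z)\le\rho$. We say **compressible** when $K$ is controlled.

**Proposition 3.5.** *Let $n\ge100$. For all $A,K\ge1$ there are $r_0>0$ and $K'$, depending only on $\kappa,A,K$, such that the following holds. If $Y\subset M$ is $K$-compressible and $Z\subset M$ is $(A,\frac{5n}6-4,r_0)$-thin, then $Y\cup Z$ is $K'$-compressible.*

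The proof slides $Z$ into a small ball along a controlled number of flows. Different points slide for different times, so their tracks may collide. After a random perturbation, the colliding tracks form a set of roughly twice the codimension, which is handled by induction. Three doublings make this set empty.

The dimension cancels because the codimension is proportional to $n$. A probability of order $r^{cn}$ defeats a count of order $A^n$ at a scale $r$ that does not depend on $n$.

### 3.2 Level sets are spheres

**Proposition 3.6.** *For every $n\ge2$, the level set $M$ is the union of two compressible sets.*

For large $n$, we squeeze one part of $M$ towards a skeleton of a fine grid and the rest towards a skeleton of a shifted grid. Proposition 3.5 then applies to both parts.

Let $B_r$ be the closed ball of radius $r$ about $0$ in $\mathbb R^{n-1}$, and let $\sigma:\mathbb R^{n-1}\to\mathbb S^{n-1}$ be inverse stereographic projection. Appendix A defines a chart $e_{p,R}:B_3\to M$ for each $p\in M$ and each orthonormal tangent frame $R$ at $p$.

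**Proposition 3.7.** *For every $n\ge2$ there are a controlled homeomorphism $w:M\to\mathbb S^{n-1}$, a chart $e_{p,R}$ and a controlled $\lambda\in(0,1)$ such that $w\circ e_{p,R}=\sigma$ on $B_\lambda$.*

We apply this separately on each level $M_{2^j}$, $j\in\mathbb Z$. The condition on $B_\lambda$ allows us to interpolate between consecutive levels without accumulating distortion, which gives Theorem 3.1.

## 4 A lower bound on the distortion

**Theorem 4.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. For all $n\ge4$ and $\kappa\ge\kappa_0$, there is a $C^\infty$ function $f\in\mathrm{PL}(n,\kappa)$ with $f^\star=0$ such that every bi-Lipschitz $G:\mathbb R^n\to\mathbb R^n$ satisfying*

$$\tfrac12 f\le\tfrac12|G|^2\le2f$$

*has distortion at least $\exp(c\sqrt\kappa)$.*

The function has a valley containing a loop of bounded length. Every disc that fills this loop at comparable values of $f$ has exponentially large area.

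*Remark 4.2.* The bound holds for every architecture used to represent $G$. A polynomial distortion budget therefore excludes some functions on which gradient descent reduces the optimality gap by a factor $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps.

## 5 Lyapunov functions

**Corollary 5.1.** *Let $n\ne5$. Let $F$ be an $L$-Lipschitz vector field on $\mathbb R^n$ whose flow satisfies $|\varphi_t(x)|\le be^{-at}|x|$ for all $x$ and $t\ge0$, where $a>0$. Then there is a bi-Lipschitz bijection $G$ of $\mathbb R^n$ with $G(0)=0$ such that*

$$|G(\varphi_t(x))|\le e^{-at/2}\,|G(x)|\quad\text{for all }x\text{ and }t\ge0 .$$

*The distortion of $G$ is bounded in terms of $b$ and $L/a$ only.*

Thus $\frac12|G|^2$ is a Lyapunov function of the form (1), and the system has no overshoot in the coordinates $G$.

## 6 Conclusion

The PLNet form represents every function in $\mathrm{PL}(n,\kappa)$, and its worst-case distortion over all dimensions is finite for each $\kappa$. That distortion is at least $\exp(c\sqrt\kappa)$ for large $\kappa$. Our upper bound comes from a nested recursion and is far larger, so the true growth rate remains open. We also leave open whether $G$ can be chosen as a composition of monotone layers with a dimension-free product of distortions.

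## References

- Alexander, J. W. On the deformation of an $n$-cell. *Proc. Natl. Acad. Sci.* 9, 1923.
- Amos, B., Xu, L., Kolter, J. Z. Input convex neural networks. *ICML*, 2017.
- Attouch, H., Azé, D. Approximation and regularization of arbitrary functions in Hilbert spaces by the Lasry–Lions method. *Ann. Inst. H. Poincaré C* 10, 1993.
- Boumal, N., Criscitiello, C., Rebjock, Q. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- Brown, M. A proof of the generalized Schoenflies theorem. *Bull. AMS* 66, 1960.
- Fatkhullin, I., He, N., Hu, Y. Stochastic optimization under hidden convexity. *SIAM J. Optim.*, 2025.
- Gersten, S. M. Dehn functions and $\ell_1$-norms of finite presentations. In *Algorithms and Classification in Combinatorial Group Theory*, 1992.
- Grüne, L., Sontag, E. D., Wirth, F. R. Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes. *Systems Control Lett.* 38, 1999.
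- Jongeneel, W. Learning Morse Lyapunov functions through invertible neural networks. arXiv:2611.21030, 2026.
- Karimi, H., Nutini, J., Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Kvalheim, M. D., Sontag, E. D. Global linearization of asymptotically stable systems without hyperbolicity. *Systems Control Lett.*, 2025.
- Lasry, J.-M., Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 1986.
- Luukkainen, J., Väisälä, J. Elements of Lipschitz topology. *Ann. Acad. Sci. Fenn. A I Math.* 3, 1977.
- Mazur, B. On embeddings of spheres. *Bull. AMS* 65, 1959.
- Milnor, J. *Lectures on the h-Cobordism Theorem*. Princeton, 1965.
- Morgan, J., Tian, G. *Ricci Flow and the Poincaré Conjecture*. AMS, 2007.
- Penrose, R., Whitehead, J. H. C., Zeeman, E. C. Imbedding of manifolds in Euclidean space. *Ann. of Math.* 73, 1961.
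- Smale, S. Differentiable dynamical systems. *Bull. AMS* 73, 1967.
- Sontag, E. D. Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849, 2026.
- Stallings, J. Polyhedral homotopy-spheres. *Bull. AMS* 66, 1960.
- Wang, R., Dvijotham, K., Manchester, I. R. Monotone, bi-Lipschitz, and Polyak–Łojasiewicz networks. *ICML*, 2024. arXiv:2402.01344.
- Zhong, Y., Cheng, J., Ye, H., Zhou, Y. PolarNet: Single-minima neural network for modeling Lyapunov functions. arXiv:2605.09546, 2026.

## A Geometry of the level sets

Throughout, $f$ is normalized.

**(A1) Moving between levels.** The PL condition and the descent lemma give $2f\le|\nabla f|^2\le2\kappa f$. Hence $1\le|\nabla u|\le\sqrt\kappa$ away from $0$. The field $X=\nabla u/|\nabla u|^2$ has norm at most one, and its flow $\Psi_t$ increases $u$ at unit rate. Following it down to the minimizer gives the first inequality in

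$$|x|\le u(x)\le\sqrt\kappa\,|x| .$$

On $\{u\ge a\}$, both $\nabla u=\nabla f/u$ and $X$ are $(2\kappa/a)$-Lipschitz. Put

$$\pi_s(y)=\Psi_{s-u(y)}(y)\in M_s .$$

Suppose that all levels involved lie in a controlled interval $[a,b]\subset(0,\infty)$. Then Grönwall's inequality shows that $(s,y)\mapsto\pi_s(y)$ is $C$-Lipschitz and that $\Psi_t-\mathrm{id}$ is $C|t|$-Lipschitz. In particular, $\pi_s:M\to M_s$ is a controlled homeomorphism.

**(A2) Paths.** Let $n\ge2$. Join $x,y\in M$ by a radial segment and a circular arc, and apply $\pi_1$. This gives a path in $M$ of length at most $C|x-y|$. Consequently, a locally $K$-Lipschitz map on $M$ is $CK$-Lipschitz. Also, $M$ is a compact connected $C^1$ manifold, so every continuous injection $M\to M$ is onto, by invariance of domain.

**(A3) Charts.** Let $p\in M$, and let $R:\mathbb R^{n-1}\to\nabla u(p)^\perp$ be a linear isometry. The derivative of

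$$y\mapsto(R^\top(y-p),\,u(y)-1)$$

at $p$ has singular values in $[1,\sqrt\kappa]$. It changes by at most $1/2$ on a ball of controlled radius $r_1$ about $p$. On this ball the map is therefore bi-Lipschitz with lower constant $1/2$, and its image contains the ball of radius $r_1/2$ about $0$.

Fix $\rho=\min(r_1/20,\ \kappa^{-1/2}/50)$. For $v\in B_3$, let $e_{p,R}(v)\in M$ be the preimage of $(\rho v,0)$. This chart is $C$-bi-Lipschitz and satisfies $|e_{p,R}(v)-p|\le2\rho|v|$. The set $e_{p,R}(B_1)$ contains all points of $M$ within $\rho$ of $p$.

**(A4) Shrinking.** For $0<\lambda<1$, let $S_\lambda$ be the radial map of $\mathbb R^{n-1}$ that equals $\lambda v$ on $B_1$, is the identity outside $B_2$, and is affine in the radius in between. Transport it to $M$ by a chart and extend it by the identity. The resulting map has a controlled Lipschitz constant *independent of $\lambda$*, and its inverse is $(C/\lambda)$-Lipschitz.

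Composing with such a map replaces $\rho$ by $\rho/2$ in Definition 3.4 at a controlled cost. Hence a compressible set has a compressible neighbourhood in $M$ of controlled radius.

**(A5) Counting.** For $K\ge1$, a ball of radius $Kr$ in $\mathbb R^n$ is covered by $(3K)^n$ balls of radius $r$. So a $K$-Lipschitz image of an $(A,d,r_0)$-thin set is $(6KA,d,r_0)$-thin.

The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. It follows that, for $n/2\le q\le n$, a Gaussian vector in $\mathbb R^q$ with covariance $\varsigma^2I/n$ lies in any given ball of radius $r$ with probability at most $(3r/\varsigma)^q$.

## B Proofs

### B.1 Proof of Proposition 3.5

Let $n\ge100$, and set

$$d_3=\tfrac{5n}6-4,\qquad d_2=\tfrac{2n}3-4,\qquad d_1=\tfrac n3-4,\qquad d_0=-\tfrac n3-4 .$$

Then $d_{j-1}=2d_j-n+4$ and $|d_j|\le n$. Consider the following statement.

> $(E_j)$ For every $A$ there are $r_0,K$, depending only on $\kappa$ and $A$, such that every $(A,d_j,r_0)$-thin subset of $M$ is $K$-compressible.

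Statement $(E_0)$ holds, because such a set is empty when $r_0<A^{-3}$. By the next lemma, it suffices to prove $(E_3)$.

**Lemma B.1.** *Assume $(E_j)$. For all $A,K$ there are controlled $r_0,K'$ such that the union of a $K$-compressible set $Y$ and an $(A,d_j,r_0)$-thin set $Z\subset M$ is $K'$-compressible.*

*Proof.* For $j=0$, choose $r_0$ so that $Z$ is empty. Now let $j\ge1$, so that $d_j\ge0$.

Choose a $K$-bi-Lipschitz $g$ and a chart $e$ with $g(Y)\subset e(B_1)$. Put $g_\lambda=eS_\lambda e^{-1}\circ g$. By (A4) and (A5), $g_\lambda(Z)$ is $(A',d_j,r_0)$-thin, where $A'$ does not depend on $\lambda$ or $r_0$.

Take $r_0$ from $(E_j)$ for the constant $A'+1$. Then take $\lambda$ so small that $g_\lambda(Y)$ lies in one ball of radius $r_0$. The set $g_\lambda(Y\cup Z)$ is $(A'+1,d_j,r_0)$-thin, hence compressible. ∎

Now assume $(E_{j-1})$ and fix $A$. Let $Z\subset M$ be $(A,d,r_0)$-thin with $d=d_j$. Passing to its closure, we may assume that $Z$ is compact. We will impose finitely many controlled upper bounds on $r_0$. No other constant will depend on $r_0$.

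A *basic flow* is a flow on $M$ of the form

$$\phi_t=\pi_1\circ\exp(tV)\circ\pi_s .$$

Here $s$ lies in a controlled compact subinterval of $(0,\infty)$, and $\exp(tV)$ is the flow of a tangent field $V$ on $M_s$ with $|V|\le1$ and $\operatorname{Lip}V\le1/10$. For $|t|\le1$, the point $\phi_t(x)$ is a $C$-Lipschitz function of $(t,x)$.

Along an orbit of $V$ of duration at most one, the velocity changes by at most $e^{1/10}-1$ times its initial norm. The length of such an arc is therefore at most twice its chord. For a basic flow this gives

$$\operatorname{diam}\{\phi_t(x):0\le t\le t_1\}\le C\,|\phi_{t_1}(x)-x|\qquad(0\le t_1\le1).\tag{2}$$

**Lemma B.2.** *If $r_0$ is below a controlled threshold, there are a controlled number $\ell$ of basic flows $\phi^1,\dots,\phi^\ell$ and $C$-Lipschitz functions $t_i:Z\to[0,1]$ with the following property. Writing*

$$H_{i,z}=\phi^i_{t_i(z)}\circ\dots\circ\phi^1_{t_1(z)},\qquad H_{0,z}=\mathrm{id},$$

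*the set $\{H_{\ell,z}(z):z\in Z\}$ has diameter at most $\rho/2$.*

*Proof.* The radial projection $Z'$ of $Z$ to the unit sphere is $(A',d,r_0)$-thin for a controlled $A'$. Fix $r<(3A')^{-7}$ and require $r_0\le r$.

Suppose that every unit vector were within $r$ of $Z'$. Then at most $(A')^nr^{-5n/6}$ balls of radius $3r$ would cover $\{1\le|x|\le1+r\}$. By volume, at least $r(3r)^{-n}$ balls are needed. This contradicts the choice of $r$, since $n/6-1\ge n/7$.

So there is a unit vector $p$ with $\operatorname{dist}(-p,Z')\ge r$. For $z'\in Z'$ and $\alpha,\beta\ge0$ we have $|\alpha z'+\beta p|\ge(\alpha+\beta)r/2$. Hence there are controlled $a,b>0$ such that $2a\le u\le b/2$ on all segments $[z,p]$ with $z\in Z$.

On $\{a\le u\le b\}$, decompose

$$p-y=W(y)+\omega(y)X(y),\qquad\omega(y)=\langle p-y,\nabla u(y)\rangle .$$

Both $W$ and $\omega$ are bounded and Lipschitz with controlled constants, and $W$ is tangent to the level sets. Divide $[a,b]$ into intervals of a small length $\Delta$, with nodes $s_k$. Let $\chi_k$ be the associated piecewise linear partition of unity, and put $V_k=\Delta\, W|_{M_{s_k}}$. For small $\Delta$, these fields define basic flows.

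Define one *round*, starting from a point $y$ with $s=u(y)$, as follows. For each $k$ in turn, apply

$$\pi_s\circ\exp(\chi_k(s)V_k)\circ\pi_{s_k}.$$

Then apply $\Psi_{\Delta\omega(y)}$.

At most two values of $k$ have any effect, and they satisfy $|s-s_k|\le\Delta$. Since $\Psi_{s-s_k}-\mathrm{id}$ is $O(\Delta)$-Lipschitz, step $k$ moves the current point by $\Delta\chi_k(s)W(y)+O(\Delta^2)$. A round is therefore a Lipschitz map of the form

$$y\mapsto y+\Delta(p-y)+O(\Delta^2),$$

where the implied constant does not depend on $\Delta$.

By induction, after $q$ rounds the point $z$ is within $O(\Delta)$ of $p+(1-\Delta)^q(z-p)$, uniformly in $q$. In particular, it stays in the region where the rounds are defined. Choose $\Delta$ small and then $q$ large, both controlled, so that the images under $\pi_1$ of the final points have diameter at most $\rho/2$.

Under $\pi_1$, the last operation of each round has no effect, and step $k$ becomes a basic flow run for time $\chi_k(s)$. The level $s$ at the start of each round is a $C$-Lipschitz function of $z$. This proves the lemma. ∎

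Given a controlled homeomorphism $g$ of $M$, put $h_i(z)=H_{i,z}(g(z))$. The *track* from $h_{i-1}(z)$ to $h_i(z)$ is

$$\gamma_i(z)=\{\phi^i_t(h_{i-1}(z)):0\le t\le t_i(z)\}.$$

Both $h_i$ and $\gamma_i$ are $C$-Lipschitz in $z$, the latter for the Hausdorff distance. Define

$$\Sigma_i(\delta,r)=\{z\in Z:\ \operatorname{dist}(h_i(z'),\gamma_i(z))\le r\text{ for some }z'\in Z\text{ with }|z-z'|\ge\delta\}.$$

Let $T_i(\delta,r)$ be the union of the tracks $\gamma_i(z)$ over $z\in\Sigma_i(\delta,r)$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$

**Lemma B.3.** *One can choose a controlled $g$ so that $\operatorname{diam}h_\ell(Z)\le\rho$ and the following holds. For all $i$, all dyadic $\delta$ and all $r\in[r_0,1]$, the set $T_i(\delta,r)$ is $(A_\delta,d_{j-1},r)$-thin, where $A_\delta$ depends only on $\kappa,A,\delta$.*

*Proof.* Let $\Gamma$ be an $n\times(n+1)$ matrix with independent $\mathcal N(0,1/n)$ entries. The standard bound $\mathbb E\|\Gamma\|\le1+\sqrt{1+1/n}$ shows that $\|\Gamma\|\le10$ with probability at least $3/4$. On this event, set

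$$\xi(z)=\eta\,\Gamma(z,1),\qquad g(z)=\pi_1(z+\xi(z)),$$

where $\Gamma(z,1)$ is $\Gamma$ applied to the vector $(z,1)$ and $\eta>0$ is small.

On $M$, the function

$$u(z+\xi(z))-1=\int_0^1\langle\nabla u(z+t\xi(z)),\xi(z)\rangle\,dt$$

has size and Lipschitz constant $O(\eta)$. By (A1), the same holds for $g-\mathrm{id}$. Fix a controlled $\eta$ so small that $g$ is a controlled homeomorphism, using (A2), and that $\operatorname{diam}h_\ell(Z)\le\rho$.

Fix $i$ and dyadic $\delta,r$ with $r_0\le r\le\delta/8$. Choose a deterministic $2r$-net in $Z$ with at most $A^nr^{-d}$ points. If $z\in\Sigma_i(\delta,r)$ has witness $z'$, then their nearest net points $y,y'$ satisfy

$$|y-y'|\ge\delta/2,\qquad\operatorname{dist}(h_i(y'),\gamma_i(y))\le Cr.\tag{3}$$

Fix a pair with $|y-y'|\ge\delta/2$, and condition on $\xi(y')$. This determines $h_i(y')$. The maps $H_{i-1,y}$ are deterministic controlled homeomorphisms. So (3) forces $y+\xi(y)$ to lie within $Cr$ of the set

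$$\bigl\{\pi_s\bigl(H_{i-1,y}^{-1}\,\phi^i_{-t}(h_i(y'))\bigr):\ 0\le t\le1,\ \tfrac12\le s\le2\bigr\}.$$

This neighbourhood is covered by $Cr^{-2}$ balls of radius $Cr$.

The distance from $(y,1)$ to the line spanned by $(y',1)$ is at least $|y-y'|/\sqrt2$. Conditionally, therefore, $\xi(y)$ is Gaussian with covariance $\varsigma^2I/n$ for some $\varsigma\ge c\delta$. By (A5), the probability that (3) holds and $\|\Gamma\|\le10$ is at most $(C/\delta)^nr^{n-2}$. The expected number of such pairs is thus at most $(C/\delta)^nr^{n-2-2d}$.

By Markov's inequality, the number of pairs exceeds $8\ell/(\delta r)$ times this bound with probability at most $\delta r/(8\ell)$. These probabilities sum to at most $1/2$ over all $i$ and all dyadic $\delta,r$. Hence there is one $\Gamma$ with $\|\Gamma\|\le10$ for which each of these sets $\Sigma_i(\delta,r)$ lies within $2r$ of at most

$$(C/\delta)^{n+1}\,r^{-(2d-n+3)}$$

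net points. Covering the tracks costs a further factor $C^n/r$.

Finally, take any $r\in[r_0,1]$ and any scale $r'\in[r,1]$. If $r'\le\delta/16$, use the inclusion $\Sigma_i(\delta,r)\subset\Sigma_i(\delta,r'')$ for a dyadic $r''\in[r',2r']$. If $r'>\delta/16$, use $N(M,r')\le(3/r')^n$. Since $|d_{j-1}|\le n$, both cases give $N(T_i(\delta,r),r')\le A_\delta^n(r')^{-d_{j-1}}$. ∎

**Completion of the induction.** We show by downward induction on $i$ that $h_i(Z)$ is compressible. This holds for $i=\ell$. Suppose that it holds for $Y=h_i(Z)$, where $i\ge1$. Make the following controlled choices in order.

1. By (A4), choose $\beta>0$ so that the $\beta$-neighbourhood $Y^\beta$ of $Y$ in $M$ is compressible.
2. Choose a dyadic $\delta$ with $C\delta\le\beta$, where $C$ is the constant in the last estimate below.
3. By Lemmas B.1 and B.3, choose $r\le\delta$ so that $Y^\beta\cup T_i(\delta,r)$ is compressible. Require $r_0\le r$.

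Multiply the generator of $\phi^i$ by the function

$$a(x)=\min\{1,\operatorname{dist}(x,Y)/r\},$$

and let $\theta$ be the time-one map of the resulting flow. On the level set that defines $\phi^i$, this is the flow of the Lipschitz field $(a\circ\pi_1)V$. So $\theta$ is a controlled homeomorphism.

Under this flow, $h_{i-1}(z)$ moves along $\gamma_i(z)$. It cannot pass the endpoint $h_i(z)$, where $a$ vanishes. If $z\in\Sigma_i(\delta,r)$, it therefore ends in $T_i(\delta,r)$.

Suppose that $z\notin\Sigma_i(\delta,r)$. Let $x$ be the first point of $\gamma_i(z)$ with $\operatorname{dist}(x,Y)\le r$. Before $x$ we have $a=1$, so the moving point reaches $x$ by time one. Choose $z'\in Z$ with $|x-h_i(z')|\le r$. Then $|z-z'|<\delta$, and so $|x-h_i(z)|\le C\delta$. By (2), the whole arc from $x$ to $h_i(z)$ lies within $C\delta\le\beta$ of $Y$.

We conclude that $\theta(h_{i-1}(Z))\subset Y^\beta\cup T_i(\delta,r)$, so $h_{i-1}(Z)$ is compressible. After $\ell$ steps, $h_0(Z)=g(Z)$ is compressible, and hence so is $Z$. All constants, including the $\ell$ upper bounds on $r_0$, depend only on $\kappa$ and $A$. This proves $(E_j)$, and the proposition follows. ∎

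### B.2 Proof of Proposition 3.6

**The case $n\ge100$.** Put $k=\lfloor n/4\rfloor$. Given an orthogonal splitting $x=(x',x'')\in\mathbb R^{2k}\times\mathbb R^{n-2k}$, write $\nabla u=(\nabla'u,\nabla''u)$ and

$$P_r=\{x\in M:|\nabla''u(x)|\le r\}.$$

*Step 1: choosing the splitting.* Choose it uniformly at random. A fixed vector of norm at least one has second component of norm at most $t$ with probability at most $C^nt^{n-2k}$. To see this, represent a random direction by $\xi/|\xi|$ with $\xi\sim\mathcal N(0,I/n)$. The direction is independent of the event $|\xi|\le2$, which has probability at least $3/4$, and (A5) applies to $\xi''$.

Take an $r$-net of $M$ with at most $(3/r)^n$ points. Net points within $r$ of $P_r$ satisfy $|\nabla''u|\le Cr$, so $\mathbb E\,N(P_r,r)\le C^nr^{-2k}$. Apply Markov's inequality with factor $4/r$ and sum over dyadic $r$. This gives a splitting for which $N(P_r,r)\le C^nr^{-2k-1}$ at every dyadic scale.

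The sets $P_r$ increase with $r$, and $2k+1\le d_3$. So every $P_\delta$ with $\delta\le1$ is $(C,d_3,\delta)$-thin. By Proposition 3.5, we can fix a controlled $\delta\le1$ such that $P_\delta$ is compressible.

*Step 2: a grid map.* Set $\Lambda=200\kappa/\delta^2$ and

$$D(y)=(\nabla'u(y),\ \Lambda\nabla''u(y)),\qquad J(y)=\langle\nabla u(y),D(y)\rangle\ge1 .$$

For $0<\eta\le1/4$, let $q:\mathbb R\to\mathbb R$ be piecewise linear with breakpoints $\mathbb Z\pm\eta$, with $q(\pm\eta)=\pm3/8$ and $q(t+1)=q(t)+1$. Its slopes are at least $1/4$, and $|q(t)-t|\le1$.

For a small $\epsilon>0$, put $h=\epsilon/\sqrt n$. Let $Q(y)$ be obtained from $y$ by replacing each of its first $2k$ coordinates $y_i$ by $h\,q(y_i/h)$. Then $|Q(y)-y|\le\epsilon$. For $y\in M$, define

$$\Phi(y)=Q(y)-\zeta(y)D(y),$$

where the scalar $\zeta(y)$ is chosen so that $u(\Phi(y))=1$.

This choice is possible when $\epsilon$ is small in terms of $\kappa$ and $\Lambda$. Indeed, $|u(Q(y))-1|\le\sqrt\kappa\,\epsilon$. For $|\zeta|\le2\sqrt\kappa\,\epsilon$, the derivative of $u(Q(y)-\zeta D(y))$ in $\zeta$ is at most $-J(y)/2$. So there is a unique root in that interval, and

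$$|\zeta(y)|\le2\sqrt\kappa\,\epsilon/J(y).\tag{4}$$

The same derivative bound shows that $\zeta$ and $\Phi$ are Lipschitz, with constants depending only on $\kappa$ and $\eta$.

Use the inner product $\langle v,w\rangle_*=\langle v',w'\rangle+\Lambda^{-1}\langle v'',w''\rangle$. For $y,z\in M$ we have $f(y)=f(z)$ and $\nabla u(y)=\nabla f(y)$. Therefore

$$|\langle D(y),y-z\rangle_*|=|\langle\nabla f(y),y-z\rangle|\le\tfrac\kappa2|y-z|^2 .$$

Together with the lower bound on the slopes of $q$, this gives

$$\langle\Phi(y)-\Phi(z),y-z\rangle_*\ge(\Lambda^{-1}-2\kappa^{3/2}\epsilon)\,|y-z|^2 .$$

Fix a sufficiently small controlled $\epsilon$, *independent of $\eta$*, so that the coefficient is at least $1/(2\Lambda)$. By (A2), $\Phi$ is a bi-Lipschitz bijection of $M$, with constants depending only on $\kappa$ and $\eta$.

*Step 3: the two sets.* Let $Z_0$ consist of those $x\in M$ for which at least $k$ of the numbers $x_1/h,\dots,x_{2k}/h$ are within $1/4$ of $\mathbb Z$. Define $Z_1$ in the same way with $\mathbb Z+\frac12$. Then $M=Z_0\cup Z_1$.

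Suppose that $\Phi(y)\in Z_0$ and $y\notin P_\delta$. Then $J(y)\ge\Lambda\delta^2$, so (4) gives $|\Phi(y)'-Q(y)'|\le\epsilon/100$. Hence at most $n/100$ of the first $2k$ coordinates of $\Phi(y)-Q(y)$ exceed $h/8$ in absolute value.

Put $k'=\lceil n/6\rceil+4$, which is at most $k-n/100$. For at least $k'$ indices, $q(y_i/h)$ is within $3/8$ of an integer. For those indices, $y_i/h$ is within $\eta$ of an integer. Thus

$$\Phi^{-1}(Z_0)\subset P_\delta\cup E_\eta,$$

where $E_\eta$ is the set of points of $M$ with at least $k'$ coordinates within $\eta h$ of $h\mathbb Z$.

There are at most $2^n$ choices of $k'$ indices. By comparing volumes, the ball of radius $2$ in $\mathbb R^{k'}$ contains at most

$$(2\pi e/k')^{k'/2}\,(3\sqrt n/\epsilon)^{k'}\le(C/\epsilon)^n$$

points of $h\mathbb Z^{k'}$. The chosen coordinates of a point of $E_\eta$ are within Euclidean distance $\eta\epsilon$ of one of these points. The remaining coordinates are covered by $(3/r)^{n-k'}$ balls of radius $r$.

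Since $n-k'\le d_3$, the set $E_\eta$ is $(A,d_3,\eta\epsilon)$-thin with a controlled $A$ independent of $\eta$. Choose $\eta$ last, so small that Proposition 3.5 applies to $P_\delta\cup E_\eta$. Then $Z_0$ is compressible. The same argument with $q(t-\frac12)+\frac12$ in place of $q(t)$ handles $Z_1$.

**The case $2\le n<100$.** Constants may now depend on $n$, since we can take their maximum over this range.

First, each individual $M$ is bi-Lipschitz equivalent to a sphere. By (A1), it is a deformation retract of $\mathbb R^n\setminus\{0\}$, hence a $C^1$ homotopy sphere. It has a compatible smooth structure. There are three cases.

- In dimension at most three, a smooth homotopy sphere is diffeomorphic to the standard sphere. For dimension three this is Perelman's theorem (Morgan and Tian, 2007).
- In dimension at least five, it is a union of two standard discs glued by a diffeomorphism of their boundaries (Milnor, 1965, §9). Extending that diffeomorphism radially gives a bi-Lipschitz map to the sphere.
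- If $\dim M=4$, then $f$ is $C^2$ near $0$, and $\nabla^2f(0)\succeq I$ by (A1). Small level sets therefore bound convex bodies, and $\pi_1$ carries them onto $M$.

It remains to make the constant uniform. The functions $u$ of the normalized class form a totally bounded set in the $C^1$ norm on $\{\frac12\kappa^{-1/2}\le|x|\le2\}$, by the Arzelà–Ascoli theorem. Choose a finite $\frac12$-net within the class.

If $\tilde u$ is within $\frac12$ of $u$ in this norm, then $u_t=(1-t)u+t\tilde u$ satisfies $|\nabla u_t|\ge\frac12$ on the annulus. Its unit level set lies in $\{\kappa^{-1/2}\le|x|\le1\}$. The field $(u-\tilde u)\nabla u_t/|\nabla u_t|^2$ is $C$-Lipschitz, and its flow carries $\{u=1\}$ onto $\{\tilde u=1\}$.

Since the net is finite, every $M$ is $C$-bi-Lipschitz equivalent to the sphere. The preimages of the two hemispheres are compressible, by conjugating Möbius dilations. ∎

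### B.3 Proof of Proposition 3.7

Take the cover from Proposition 3.6 and apply the homeomorphism that compresses its first member. We obtain $M=Z_0\cup Z_1$ and a controlled homeomorphism $g$ such that $Z_0$ and $g(Z_1)$ have diameter at most $\rho$.

Every point of $M$ is at distance at least $2\kappa^{-1/2}\ge100\rho$ from a point of $M$ on the opposite ray. Choose $q$ at distance at least $20\rho$ from $Z_0$. Choose $p$ so that $g(p)$ is at distance at least $20\rho$ from $g(Z_1)$. Then $p\in Z_0$ and $q\in Z_1$.

Let $e_0$ be a chart at $p$, and let $e_1$ be $g^{-1}$ composed with a chart at $g(q)$. By (A3),

$$M=e_0(B_1)\cup e_1(B_1).$$

For a controlled $\lambda\in(0,1)$, the set $P=e_0(B_\lambda)$ misses $e_1(B_2)$, and the set $Q=e_1(B_\lambda)$ misses $e_0(B_2)$. Define the controlled homeomorphism

$$\Theta=(e_0S_\lambda e_0^{-1})\circ(e_1S_\lambda e_1^{-1})^{-1}.$$

It satisfies

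$$\Theta(e_0(v))=e_0(\lambda v),\qquad\Theta^{-1}(e_1(v))=e_1(\lambda v)\qquad(v\in B_\lambda),$$

and $\Theta(M\setminus Q)\subset P$. So every point other than $q$ eventually enters $P$ and stays there. For $x\neq q$, put

$$h(x)=\lambda^{-j}e_0^{-1}(\Theta^jx)\qquad\text{for any }j\ge0\text{ with }\Theta^jx\in P .$$

This does not depend on $j$. It defines a homeomorphism $M\setminus\{q\}\to\mathbb R^{n-1}$, with inverse $v\mapsto\Theta^{-j}e_0(\lambda^jv)$ for large $j$. Moreover, $h\circ\Theta=\lambda h$, and $h=e_0^{-1}$ on $P$.

Outside $e_1(B_{\lambda^3})$ we may take $j=3$. There $h$ is $C$-bi-Lipschitz and $|h|\le\lambda^{-2}$. Outside $P$ we have $|h|>\lambda$. Near $q$, consider

$$\hat h(v)=\frac{h(e_1(v))}{|h(e_1(v))|^2},\qquad0<|v|\le\lambda .$$

This map is $C$-bi-Lipschitz on $\{\lambda^3<|v|\le\lambda\}$ and satisfies $\hat h(\lambda v)=\lambda\hat h(v)$. It is therefore locally $C$-bi-Lipschitz on the whole punctured ball, and it tends to $0$ at $0$.

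Thus $w=\sigma\circ h$ extends to a homeomorphism $M\to\mathbb S^{n-1}$ that is locally $C$-bi-Lipschitz away from $q$. By continuity, one exceptional point does not affect the resulting distance bounds along paths. So $w$ is controlled, by (A2). Finally, $w\circ e_0=\sigma$ on $B_\lambda$. ∎

### B.4 Proof of Theorem 3.1

It suffices to find a controlled homeomorphism $G$ of $\mathbb R^n$ with $|G|=u$, since undoing the normalization does not change distortion. For $n=1$, take $G(x)=\operatorname{sign}(x)u(x)$. Let $n\ge2$.

Extend the charts to all levels by scaling. For $p\in M_s$, the point $e_{p,R}(v)$ is the $y\in M_s$ near $p$ with $R^\top(y-p)=\rho sv$. For each $j\in\mathbb Z$, Proposition 3.7 gives a map $w_j:M_{2^j}\to\mathbb S^{n-1}$ such that $2^jw_j$ is $C$-bi-Lipschitz and

$$w_j\circ e_{p_j,R_j}=\sigma\quad\text{on }B_\lambda .$$

**Aligning the charts.** By (A1) and the path construction in (A2), there is a $C$-Lipschitz curve $p(s)\in M_s$, $s>0$, with $p(2^j)=p_j$. Let $\mathbf n(s)$ be the unit normal $\nabla u/|\nabla u|$ at $p(s)$. Solve

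$$\dot R=-\mathbf n\,\dot{\mathbf n}^\top R,\qquad R(1)=R_0 .$$

Then $R(s)$ is an orthonormal tangent frame, and $\|\dot R(s)\|\le C/s$ almost everywhere. The frames $R(2^j)$ and $R_j$ differ by an element of $O(n-1)$, and $\sigma$ is equivariant under this group. Composing each $w_j$ with an orthogonal map, we may assume that $R_j=R(2^j)$. Write $e_s=e_{p(s),R(s)}$.

**One shell.** Consider $1\le s\le2$, and put $k_s(y)=R(s)^\top(y-p(s))/(\rho s)$. On the ball of radius $r_1s$ about $p(s)$, define a field $W_s$ by the linear equations

$$Dk_s(y)\,W_s(y)+\partial_sk_s(y)=0,\qquad\langle\nabla u(y),W_s(y)\rangle=1 .$$

By (A3), it is bounded and Lipschitz in $y$ with controlled constants. It is measurable in $s$.

Patch $W_s$ with $X$, using a Lipschitz cutoff equal to one on the ball of half the radius. The second equation survives this convex combination. The flow of the patched field therefore gives maps $\Xi_s:M_1\to M_s$, and $(x,s)\mapsto\Xi_s(x)$ is a controlled homeomorphism from $M_1\times[1,2]$ onto $\{1\le u\le2\}$. The two equations also show that $\Xi_s\circ e_1=e_s$ on $B_1$.

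Consequently, $\psi=w_1\circ\Xi_2\circ w_0^{-1}$ is a controlled homeomorphism of the sphere that fixes the cap $\sigma(B_\lambda)$ pointwise. Stereographic projection from the centre of this cap turns $\psi$ into a controlled homeomorphism $\tilde\psi$ of $\mathbb R^{n-1}$ that is the identity outside $B_{1/\lambda}$. Put

$$\tilde\psi_t(v)=t\,\tilde\psi(v/t)\quad(0<t\le1),\qquad\tilde\psi_0=\mathrm{id}.$$

These maps have the same bi-Lipschitz constants as $\tilde\psi$. They are $C$-Lipschitz in $t$, because $\tilde\psi_t(v)=v$ unless $|v/t|\le1/\lambda$. The same holds for their inverses. Let $\psi_t$ be the corresponding maps of the sphere, and define

$$G(\Xi_s(x))=s\,\psi_{s-1}(w_0(x)),\qquad x\in M_1,\quad1\le s\le2 .$$

This is a controlled homeomorphism onto $\{1\le|y|\le2\}$ with $|G|=u$. It equals $w_0$ on $M_1$ and $2w_1$ on $M_2$.

**All shells.** Repeat the construction on each shell $\{2^j\le u\le2^{j+1}\}$ by scaling, and set $G(0)=0$. The pieces agree on their common boundaries and have the same bi-Lipschitz bound. So $G$ is a homeomorphism of $\mathbb R^n$.

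A segment that avoids $0$ is covered by finitely many closed shells, and $G$ is $C$-Lipschitz on each of them. Hence $G$ is $C$-Lipschitz on the segment, and on $\mathbb R^n$ by continuity. The same argument applies to $G^{-1}$. ∎

### B.5 Proof of Theorem 4.1

In this proof all constants are absolute.

**A periodic valley.** Let $T\subset\mathbb R^3$ be a closed standard solid torus with core circle $\gamma_0$. Let $d\vartheta$ be its closed angular form, normalized by $\int_{\gamma_0}d\vartheta=1$. The $(2,1)$-cable of $\gamma_0$ is unknotted. So there is a smooth compactly supported isotopy $\theta_s$ of $\mathbb R^3$, $0\le s\le1$, such that $\theta_0=\mathrm{id}$ and $\theta_1$ maps $T$ into its interior, winding twice around it. Take the isotopy to be stationary near both ends, and extend its generating field $v(s,z)$ periodically in $s$.

Choose a smooth $W_0:\mathbb R^3\to[0,1]$ that vanishes on $\gamma_0\cup\theta_1(T)$ and equals one outside $T$. Then $W_0\circ\theta_1\le W_0$. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Define

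$$W(s,\theta_s(z))=(1-\chi(s))\,W_0(z)+\chi(s)\,W_0(\theta_1(z)).$$

Near both ends we have $W(s,\cdot)=W_0$, so $W$ extends to a smooth function that is $1$-periodic in $s$. It equals one for $|z|\ge C_0$, for some constant $C_0$, and

$$\partial_sW+\langle v,\nabla_zW\rangle\le0.\tag{5}$$

**The function.** Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. For a large integer $N$ and $x=(s,z,y)\in\mathbb R\times\mathbb R^3\times\mathbb R^{n-4}$, set

$$f(x)=\tfrac12|x|^2+21N^2\,\beta(-s/N)\,W(s,z).$$

Its unique minimizer is $0$. It satisfies $f\le22|x|^2$ and $\|\nabla^2f\|\le CN^2$.

For $s\ge-N$ we have $\nabla f=x$. For $s\le-N$, inequality (5) gives

$$\partial_sf+\langle v,\nabla_zf\rangle\le s+\langle z,v\rangle\le-|s|/2 ,$$

so $|\nabla f|\ge c|s|$. Also $\nabla_yf=y$, and $\nabla_zf=z$ when $|z|\ge C_0$. Thus $|\nabla f|\ge c|x|$ everywhere, and $f\in\mathrm{PL}(n,CN^2)$.

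**Filling a loop.** Let $G$ be as in the theorem, with distortion $\tau$. It is onto, since its image is open and closed. On the loop $\gamma=\{-3N\}\times\gamma_0\times\{0\}$ we have $f\le5N^2$, and so $\frac12|G|^2\le10N^2$.

Cone $G(\gamma)$ to one of its points and apply $G^{-1}$. This gives a Lipschitz disc $D$ with boundary $\gamma$ and area at most $C\tau^2$, counted with multiplicity. By convexity of balls, $D$ lies in $\{f\le20N^2\}$. Hence $W<1$ at every point of $D$ with $s\le-2N$.

Follow the field $(1,v)$ from a point of $\{s<-2N,\ W<1\}$ until $s=-2N$. By (5), its $z$-coordinate then lies in $T$. Let $\omega$ be the pullback of $d\vartheta$ under this map. The form $\omega$ is closed, and $\int_\gamma\omega=2^N$. It is bounded by an absolute constant where $-2N-2\le s<-2N$.

Take a cutoff $\zeta(s)$ equal to one for $s\le-2N-2$ and to zero for $s\ge-2N-1$, with bounded derivative. Extended by zero, $\zeta\omega$ is smooth near $D$. Stokes' theorem gives

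$$2^N=\int_\gamma\zeta\omega=\int_Dd\zeta\wedge\omega\le C\tau^2 .$$

Taking $N=\lfloor c\sqrt\kappa\rfloor$ proves the theorem. ∎

### B.6 Proof of Corollary 5.1

Rescale time so that $a=1$. Constants now depend only on $b$ and $L$. Define

$$U(x)=\sup_{t\ge0}e^{3t/4}|\varphi_t(x)| .$$

The supremum is attained in $[0,4\log b]$, so $U$ is $C$-Lipschitz. It satisfies $|x|\le U(x)\le b|x|$ and $U(\varphi_t(x))\le e^{-3t/4}U(x)$. Put

$$V_\epsilon(x)=\inf_y\Bigl\{U(y)+\frac{|x-y|^2}{4\epsilon}\Bigr\},\qquad U_\epsilon(x)=\sup_y\Bigl\{V_\epsilon(y)-\frac{|x-y|^2}{2\epsilon}\Bigr\}.$$

The Lasry–Lions theorem states that $U_\epsilon$ has a $(1/\epsilon)$-Lipschitz gradient (Lasry and Lions, 1986; see Attouch and Azé, 1993, for unbounded functions). Each of the two operations preserves the Lipschitz constant and changes values by $O(\epsilon)$. In each, an extremal $y$ lies within $O(\epsilon)$ of $x$.

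Move $x$ and an extremal $y$ together along the flow, forwards for the infimum and backwards for the supremum. The quadratic term changes at rate at most $L|x-y|^2/\epsilon=O(\epsilon)$. So the decay inequality passes first to $V_\epsilon$ and then to $U_\epsilon$, with error $O(\epsilon)$:

$$\langle\nabla U_\epsilon,F\rangle\le-\tfrac34U+C\epsilon .$$

Take a smooth dyadic partition of unity $\chi_j(x)=\chi(2^{-j}|x|)$ on $\mathbb R^n\setminus\{0\}$. For a small $\eta>0$, set

$$u=\sum_{j\in\mathbb Z}\chi_j\,U_{\eta2^j},\qquad u(0)=0 .$$

Then $|u-U|\le C\eta|x|$. The derivatives of the cutoffs contribute $\sum_j(U_{\eta2^j}-U)\nabla\chi_j=O(\eta)$ to $\nabla u$. Since $|F(x)|\le L|x|$, a small fixed $\eta$ gives

$$\tfrac12|x|\le u\le2b|x|,\qquad\langle\nabla u,F\rangle\le-\tfrac12u .$$

These inequalities imply $|\nabla u|\ge1/(4L)$. Moreover, $\nabla u$ is bounded and locally $(C/|x|)$-Lipschitz.

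Thus $f=u^2/2$ belongs to $\mathrm{PL}(n,\kappa)$ for some $\kappa$ depending only on $b$ and $L$. Theorem 3.1 gives $G$ with $|G|=u$, and the decay inequality for $u$ is the claim. ∎
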